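# Tight lower bounds for finding the relevant variables within an irreducible factor

Claude

*Autonomous unpublished manuscript*

**Résumé**

*Les facteurs disjoints irréductibles d'une loi sur $n$ variables s'obtiennent avec $O(n^2)$ tests d'indépendance conditionnelle deux à deux. Nous montrons que trouver toutes les variables pertinentes pour une cible en demande exactement $2^{n-2}+n-2$ dans le pire cas (procédures déterministes, tests exacts, alphabets finis quelconques), même pour les lois strictement positives vérifiant la Composition. Le coût reste exponentiel sous la seule Transitivité faible, ou lorsqu'une variable est ternaire et les autres binaires. Pour une loi gaussienne connue dont les variables sont de dimension au plus deux, décider la pertinence est NP-complet.*

**Mots Clefs**

Indépendance conditionnelle, sélection de variables, graphoïdes, bornes inférieures.

**Abstract**

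*The irreducible disjoint factors of a distribution on $n$ variables can be found with $O(n^2)$ pairwise conditional independence tests. Gasse and Aussem asked how their procedures might also find all variables relevant to a target. We determine the cost of that task for deterministic procedures, exact pairwise tests and arbitrary finite alphabets. It is exactly $2^{n-2}+n-2$ tests in the worst case, and exactly $(n-1-s)2^s+s$ over inputs with $s\le n-2$ relevant variables, even for strictly positive distributions satisfying Composition. We also show that three classical tractable cases are fragile. Deciding the relevance of one variable takes $2^{n-2}$ queries under Weak Transitivity alone, and at least $2^{n-3}$ when one variable is ternary and the others are binary. Both bounds hold even if exact joint entropies can be queried. For a Gaussian distribution given by its covariance matrix, the problem is NP-complete when variables may have dimension two.*

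**Keywords**

Conditional independence, all-relevant feature selection, graphoids, query complexity.

## 1 Introduction

A variable outside the independent factor that contains a target $Y$ never carries information about $Y$. A variable inside that factor may not do so either. The *all-relevant* feature selection problem asks for those variables that depend on $Y$ given at least one conditioning set [9, 11].

Gasse and Aussem [5] showed that the irreducible factors are the connected components of the graph of this relevance relation. They then obtained the same components from three other graphs, each built with quadratically many tests. One needs the Intersection property, one needs Composition, and one needs no assumption. They left open how these graphs might solve the all-relevant problem itself.

The factor of $Y$ is known to give the answer in three classical cases: strictly positive binary distributions and regular Gaussian distributions of scalar variables (Geiger and Heckerman [6]), and strictly positive distributions satisfying Weak Transitivity (Peña et al. [13]).

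The closest negative result is due to Nilsson et al. [11]. They showed that, in a strictly positive distribution, any prescribed set can be the only one that reveals a dependence between a feature and the target. This forces exhaustive search on a procedure that tests only that pair. It does not by itself constrain procedures that test other pairs, as those of [5] do. Indeed, the same phenomenon occurs in strictly positive binary distributions (Example 1), where quadratically many tests suffice. Recent lower bounds for structure learning [3, 10] do allow tests on all pairs, but they concern models faithful to a graph, in which relevance is easy.

We prove lower bounds against all adaptive procedures and give a procedure that attains the main bound exactly. Section 2 fixes the definitions. Section 3 presents the upper bounds and two tools for hiding a dependence. Section 4 proves hardness under Intersection and Composition, under Weak Transitivity, with one ternary variable, and with bivariate Gaussian variables. Section 5 discusses the scope of these results.

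## 2 Basic concepts

We consider a set $\mathbf V$ of $n\ge 2$ random variables with distribution $p$, a target $Y\in\mathbf V$, and the features $\mathbf F=\mathbf V\setminus\{Y\}$. Variables are finite-valued unless they are said to be Gaussian. We write $[m]=\{1,\dots,m\}$ and $\mathbf Z_S=\{Z_k:k\in S\}$. Entropy $H$ and mutual information $I$ are measured in bits. The statement $\mathbf A\perp\mathbf B\mid\mathbf C$ holds iff the nonnegative quantity

$$I(\mathbf A;\mathbf B\mid\mathbf C)=H(\mathbf A\cup\mathbf C)+H(\mathbf B\cup\mathbf C)-H(\mathbf C)-H(\mathbf A\cup\mathbf B\cup\mathbf C)\tag{1}$$

vanishes.

### 2.1 Relevance and disjoint factors

**Def. 1.** *A feature $X$ is* relevant *if $X\not\perp Y\mid\mathbf C$ for some $\mathbf C\subseteq\mathbf V\setminus\{X,Y\}$. Such a set is a* witness.

An *irreducible disjoint factor* (IDF) is a minimal nonempty set of variables that is independent of its complement. Let $\mathcal G_{\rm full}$ join two variables when they are dependent given all the others, and let $\mathcal G_{\rm marg}$ join them when they are marginally dependent. We use the following results of [5].

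- The IDFs partition $\mathbf V$, and all relevant features lie in the IDF of $Y$.
- The IDFs are the components of $\mathcal G_{\rm full}$ under Intersection, and of $\mathcal G_{\rm marg}$ under Composition.
- For every $p$, the IDFs can be found with $\binom n2$ pairwise tests.

### 2.2 Conditional independence properties

Every distribution satisfies Symmetry, Decomposition, Weak Union and Contraction [12]. As a consequence, pairwise statements determine all the others:

$$\mathbf A\perp\mathbf B\mid\mathbf C\iff A\perp B\mid\mathbf C'\ \text{ for all }A\in\mathbf A,\ B\in\mathbf B,\ \mathbf C\subseteq\mathbf C'\subseteq(\mathbf A\cup\mathbf B\cup\mathbf C)\setminus\{A,B\}.\tag{2}$$

We study three further properties. In each, the sets are disjoint and $V$ is a single variable outside them.

- *Intersection:* $\mathbf A\perp\mathbf B\mid\mathbf C\cup\mathbf D$ and $\mathbf A\perp\mathbf D\mid\mathbf C\cup\mathbf B$ imply $\mathbf A\perp\mathbf B\cup\mathbf D\mid\mathbf C$.
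- *Composition:* $\mathbf A\perp\mathbf B\mid\mathbf C$ and $\mathbf A\perp\mathbf D\mid\mathbf C$ imply $\mathbf A\perp\mathbf B\cup\mathbf D\mid\mathbf C$.
- *Weak Transitivity:* $\mathbf A\perp\mathbf B\mid\mathbf C$ and $\mathbf A\perp\mathbf B\mid\mathbf C\cup\{V\}$ imply $\mathbf A\perp V\mid\mathbf C$ or $\mathbf B\perp V\mid\mathbf C$.

Strict positivity implies Intersection.

### 2.3 Tests and queries

**Def. 2.** *A* test *returns the truth value of a pairwise statement $A\perp B\mid\mathbf C$. A* query *is either a test or a request for the exact entropy of a subset of $\mathbf V$.*

A procedure knows the state space and chooses its queries adaptively. By (1), four queries give the conditional mutual information between any two sets. Our bounds on queries therefore apply, up to a factor of four, to procedures that test sets or use these numerical values.

## 3 Problem analysis

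The proofs for this section and the next are in the Appendix.

### 3.1 When connected components suffice

The following lemma is the argument of Peña et al. [13], without their positivity hypothesis. We include it to complete the classification in Corollary 7.

**Lem. 1.** *Suppose that $p$ satisfies Weak Transitivity and at least one of Intersection and Composition. Then every feature in the IDF of $Y$ is relevant.*

### 3.2 A generic procedure

Applying Definition 1 directly takes up to $(n-1)2^{n-2}$ tests. Sutera et al. [14, Prop. 1] observed that a minimal witness contains only relevant features, which suggests a cost exponential only in their number. We obtain such a bound by running the inner loop of [5, Thm. 8] on a recursively chosen family of conditioning sets.

**Thm. 2.** *Start with a global set $\mathbf R=\emptyset$ and call* Scan$(\emptyset,\mathbf F)$*, defined as follows.*

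```
Scan(B, D):
1: I ← ∅
2: for all V ∈ D \ R do
3:     if Y ⊥ V | B ∪ I then I ← I ∪ {V}
4:     else R ← R ∪ {V}
5: let D_1, ..., D_j be the elements of D \ I
6: for i = 1, ..., j do
7:     Scan(B ∪ {D_i}, D \ {D_1, ..., D_i})
```

*For every $p$, the final set $\mathbf R$ is the set of relevant features. The procedure makes at most $2^{n-2}+n-2$ tests. If $s\le n-2$ features are relevant, it makes at most $(n-1-s)2^s+s$ tests.*

### 3.3 Hiding a witness

Our first tool lets us choose the witnesses freely. Let $X,Y,Z_1,\dots,Z_m$ take values $\pm1$. Put $f(\mathbf z)=1/2$ if $\mathbf z=(1,\dots,1)$, and $f(\mathbf z)=0$ otherwise. For a function $g(\mathbf z)$, let $\gamma_S$ be its average over the points with $z_k=1$ for all $k\in S$.

**Lem. 3.** *The map $g\mapsto(\gamma_S)_{S\subseteq[m]}$ is a linear bijection. If $|g|<1/2$, then*

$$p(x,y,\mathbf z)=2^{-m-2}\bigl(1+xf(\mathbf z)+yg(\mathbf z)\bigr)$$

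*is a strictly positive distribution, and $I(X;Y\mid\mathbf Z_S)=J_S(\gamma_S)$. Here $J_S$ is a continuous function, not depending on $g$, that vanishes only at $0$.*

**Ex. 1.** *For $R\subseteq[m]$, take $g(\mathbf z)=\frac14\prod_{k\in R}z_k\prod_{k\notin R}\frac{1-z_k}{2}$. Then $\gamma_S\ne0$ iff $S=R$, so $\mathbf Z_R$ is the only witness for $X$. Yet the distribution is binary and strictly positive, so by [5, 6] the relevance of $X$ can be decided with $\binom n2$ tests.*

A lower bound must therefore conceal the witness from the other pairs as well. We use a standard argument, familiar from matroid oracle bounds [8].

**Lem. 4.** *Let $p_0,p_1,\dots,p_M$ have a common state space. Suppose that the correct output on each $p_j$, $j\ge1$, differs from that on $p_0$, and that each allowed query distinguishes $p_0$ from at most one $p_j$. Then a deterministic procedure correct on all these distributions makes at least $M$ queries on $p_0$. A randomized procedure with error at most $1/3$ on each makes at least $M/3$ in expectation.*

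We state the query bounds below for deterministic procedures. Each also holds for randomized procedures after division by three.

## 4 Lower bounds

### 4.1 Under the Intersection and Composition assumptions

Either assumption simplifies the search for the factors. For relevance, the two together do not save a single test in the worst case.

**Thm. 5.** *Consider a procedure that finds the relevant features of every strictly positive distribution satisfying Composition, using only tests. For each $0\le s\le n-2$, it makes at least*

$$(n-1-s)2^s+s$$

*tests on some such distribution with exactly $s$ relevant features. In the same class, deciding the relevance of one given feature requires $2^{n-2}$ queries.*

The procedure of Theorem 2 is thus optimal for all these values of $s$ simultaneously. The case $s=n-2$ gives the worst-case cost $2^{n-2}+n-2$.

### 4.2 Under the Weak Transitivity assumption

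The third procedure of [5] finds the factors without Intersection or Composition. One might hope that it also removes these assumptions from Lemma 1. No polynomial procedure can do so.

**Thm. 6.** *For $n\ge3$, deciding the relevance of one given feature in distributions satisfying Weak Transitivity requires $2^{n-2}$ queries. This holds even with the promise that the feature is either irrelevant or has a witness with one full bit of conditional mutual information.*

In the construction, a further variable $Z_k$ is informative about $X$ when an even number of the other $Z_l$ are observed, and about $Y$ when that number is odd. Four variables show the mechanism.

**Ex. 2.** *Let $X,Y,K,L$ be independent fair bits, and put $Z_1=(X,K,L)$ and $Z_2=(X,K,L\oplus Y)$. This distribution has the same independence statements as the distribution $p_0$ in the proof of Theorem 6 for $n=4$, so it satisfies Weak Transitivity. The four variables form one IDF, but $X$ is irrelevant to $Y$.*

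We can now classify all eight combinations of the three properties.

**Cor. 7.** *Let $n\ge3$. The optimal worst-case number of tests for finding all relevant features, over arbitrary finite alphabets, is as follows.*

| Assumptions | Number of tests |
|---|---|
| None, Intersection, Composition, or both | exactly $2^{n-2}+n-2$ |
| Weak Transitivity alone | between $2^{n-2}$ and $2^{n-2}+n-2$ |
| Weak Transitivity and at least one of the other two | at most $\binom n2$ |

### 4.3 With a single ternary variable

The preceding constructions use large alphabets. In fact, giving one variable a third value already makes the strictly positive binary case intractable. We show that exponentially many conditional mutual informations can then be prescribed separately, each affecting just one joint entropy. The statement is in the spirit of Cover and Van Campenhout [2], who realized every monotone ordering of feature subsets by classification error.

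**Thm. 8.** *Let $n\ge3$ and $m=n-3$. Let $X,Y,Z_1,\dots,Z_m$ be binary and $W$ ternary. There are $\eta>0$ and strictly positive distributions $p_\varepsilon$ satisfying Composition, indexed by all vectors $\varepsilon=(\varepsilon_S)_{S\subseteq[m]}$ with entries in $[0,\eta]$, such that:*

1. *$I(X;Y\mid\mathbf Z_S)=0$ and $I(X;Y\mid W,\mathbf Z_S)=\varepsilon_S$ for every $S$;*
2. *$H(X,Y,W,\mathbf Z_S)+\varepsilon_S$ does not depend on $\varepsilon$, and neither does the entropy of any set omitting one of $X,Y,W$;*
3. *the answer to a test on a pair other than $\{X,Y\}$ does not depend on $\varepsilon$.*

*Consequently, deciding the relevance of $X$ in this class requires $2^{n-3}$ queries.*

This bound is tight up to an additive $\binom{n-1}{2}$. For any strictly positive distribution on these variables, one can test the $2^{n-3}$ conditioning sets that contain $W$. By [6], the IDFs of the binary marginal on $\mathbf V\setminus\{W\}$ then tell whether any other witness exists.

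### 4.4 For Gaussian distributions

Finally, suppose that the distribution is fully known. The input is a positive definite rational covariance matrix whose coordinates are grouped into variables. Intersection and Composition hold, and all three procedures of [5] run in polynomial time. If every variable is scalar, they solve the all-relevant problem [6].

**Thm. 9.** *For regular Gaussian distributions whose variables have dimension at most two, deciding whether a scalar feature is relevant to a scalar target is NP-complete. Under the Exponential Time Hypothesis, it cannot be done in time $2^{o(n)}$ times a polynomial in the input size. For each fixed $0<\delta<1$, it is NP-hard to distinguish instances with at most $n^\delta$ relevant features from instances with at least $n-n^\delta$.*

The same Gaussian construction extends Theorem 5 to a much larger family of assumptions. A *Horn rule* is an implication from a conjunction of independence statements to one independence statement. Intersection and Composition are examples.

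**Cor. 10.** *Theorem 5 remains true if the distributions are also required to satisfy every Horn rule valid for regular Gaussian distributions of scalar variables.*

## 5 Discussion

The question of Gasse and Aussem has a negative answer under each assumption of their three procedures. Their graphs, even combined over polynomially many variable orders, do not determine the relevant features for large $n$. Adding Weak Transitivity repairs the procedures based on Intersection and Composition, but leaves the cost exponential when neither is assumed. The inner loop of their general procedure does yield an optimal algorithm once it is used recursively.

These are worst-case results for exact answers, and they do not address sample size. In Theorems 5 and 6, variables may consist of exponentially many bits. Theorem 8 uses the smallest possible alphabets among strictly positive distributions, but we give no quantitative bound on its effect size $\eta$. We do not know whether Weak Transitivity alone remains intractable over bounded alphabets.

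## References

[1] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.

[2] T. M. Cover and J. M. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics* 7 (1977).

[3] M. Franquesa Monés, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. *AISTATS*, 2026.

[4] H. N. Gabow, S. N. Maheshwari and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2 (1976).

[5] M. Gasse and A. Aussem. Algorithmes de factorisation d'une loi de probabilité jointe en facteurs indépendants et minimaux.

[6] D. Geiger and D. Heckerman. Dependence and relevance: a probabilistic view. 1993. arXiv:1611.02126, Theorems 11–13.

[7] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63 (2001).

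[8] P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing* 11 (1982).

[9] R. Kohavi and G. H. John. Wrappers for feature subset selection. *Artificial Intelligence* 97 (1997).

[10] T. Korhonen, F. V. Fomin and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. 2024. arXiv:2403.08562.

[11] R. Nilsson, J. M. Peña, J. Björkegren and J. Tegnér. Consistent feature selection for pattern recognition in polynomial time. *Journal of Machine Learning Research* 8 (2007), p. 589–612.

[12] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[13] J. M. Peña, R. Nilsson, J. Björkegren and J. Tegnér. Identifying the relevant nodes without learning the model. *UAI*, 2006.

[14] A. Sutera, C. Châtel, G. Louppe, L. Wehenkel and P. Geurts. Random subspace with trees for feature selection under memory constraints. 2017. arXiv:1709.01177.

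## A Proofs

**Proof of Lemma 1.** Let $X\neq Y$ be in the IDF of $Y$.

Assume Composition. For $\mathbf C\subseteq\mathbf V\setminus\{X,Y\}$, join two variables outside $\mathbf C$ when they are dependent given $\mathbf C$. For $\mathbf C=\emptyset$ this graph is $\mathcal G_{\rm marg}$, so it connects $X$ to $Y$. Over all $\mathbf C$, choose a shortest path $X=U_0,\dots,U_\ell=Y$. It has no chord.

Suppose $\ell\ge2$. Weak Transitivity gives $U_0\not\perp U_2\mid\mathbf C\cup\{U_1\}$. For $2\le i<\ell$ we have $U_{i+1}\perp U_1\mid\mathbf C$, so Contraction and Decomposition force $U_{i+1}\not\perp U_i\mid\mathbf C\cup\{U_1\}$. Conditioning on $U_1$ thus gives a shorter path. Hence $\ell=1$ and $X$ is relevant.

Now assume Intersection. For $\mathbf T\supseteq\{X,Y\}$, join two variables of $\mathbf T$ when they are dependent given the rest of $\mathbf T$. For $\mathbf T=\mathbf V$ this is $\mathcal G_{\rm full}$. Again choose a shortest path over all $\mathbf T$, and suppose $\ell\ge2$.

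Put $\mathbf D=\mathbf T\setminus\{U_0,U_1,U_2\}$, so that $U_0\perp U_2\mid\mathbf D\cup\{U_1\}$. If also $U_0\perp U_2\mid\mathbf D$, Weak Transitivity makes $U_1$ independent of $U_0$ or of $U_2$ given $\mathbf D$. Contraction and Weak Union then contradict the corresponding edge. So $U_0U_2$ is an edge for $\mathbf T\setminus\{U_1\}$. Each edge $U_iU_{i+1}$ with $i\ge2$ also survives the removal of $U_1$. Otherwise, Contraction with the non-edge $U_1U_{i+1}$, followed by Weak Union, would exclude it for $\mathbf T$. We again have a shorter path, so $\ell=1$. □

**Proof of Theorem 2.** Every feature placed in $\mathbf R$ is relevant. Only members of $\mathbf R$ are removed from $\mathbf D$, so each call starts with $\mathbf F\setminus\mathbf R\subseteq\mathbf D$. At line 5 we therefore have $\mathbf I=\mathbf F\setminus\mathbf R$, and Contraction gives $Y\perp\mathbf I\mid\mathbf B$.

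Call $\{\mathbf B\cup\mathbf S:\mathbf S\subseteq\mathbf I\}$ the *cell* of the call. Any other set $\mathbf B\cup\mathbf S$ with $\mathbf S\subseteq\mathbf D$ contains a first $D_i$, which assigns it to exactly one recursive call. By induction on $|\mathbf D|$, the cells of all calls partition the subsets of $\mathbf F$.

Let $V$ be outside the final $\mathbf R$. Then $V$ lies in every $\mathbf I$. Each $\mathbf C\subseteq\mathbf F\setminus\{V\}$ lies in some cell, so Weak Union and Decomposition give $Y\perp V\mid\mathbf C$. This proves correctness.

Let $d_c$ be the size of $\mathbf I$ in call $c$. Then $\sum_c2^{d_c}=2^{n-1}$, and the number of tests is $s+\sum_cd_c$. Suppose $u=n-1-s\ge1$. Every $d_c$ is at least $u$, and $d2^{-d}$ is nonincreasing on the positive integers. Hence

$$\sum_cd_c\le u2^{-u}2^{n-1}=u2^s\le2^{n-2},$$

which gives both bounds. If $s=n-1$, the call that finds the last feature has $d_c=0$. Then $\sum_cd_c\le\lfloor(2^{n-1}-1)/2\rfloor=2^{n-2}-1$, and the total is again at most $2^{n-2}+n-2$. □

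**Proof of Lemma 3.** Let $\mathbf z^T$ be the point equal to $1$ exactly on $T$. The system $2^{m-|S|}\gamma_S=\sum_{T\supseteq S}g(\mathbf z^T)$ is triangular with nonzero diagonal, so the map is bijective.

Positivity follows from $|f|+|g|<1$, and $\mathbf Z$ is uniform. Given $\mathbf z_S$, the law of $(X,Y)$ is $(1+ax+by)/4$, where $a$ and $b$ are the conditional averages of $f$ and $g$. Its covariance is $-ab$, so it is a product iff $ab=0$. If some coordinate of $\mathbf z_S$ is $-1$, then $a=0$. Otherwise $a=2^{|S|-m-1}$ and $b=\gamma_S$. Thus $J_S(b)$ is $2^{-|S|}$ times the mutual information of the law $(1+2^{|S|-m-1}x+by)/4$, and it has the stated properties. □

**Proof of Lemma 4.** Let $E_j$ be the event that the run on $p_0$ makes a query distinguishing $p_j$ from $p_0$. Outside $E_j$, the runs on $p_0$ and $p_j$ with the same random choices coincide. So $E_j$ must occur for a correct deterministic procedure, and it has probability at least $2/3-1/3$ for a randomized one. The number of queries is at least the number of events $E_j$ that occur. □

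The next two proofs use independent *components*. The coordinates of each component are assigned to variables, and each variable is the tuple of the coordinates it receives. Entropies and conditional mutual informations add over components. In particular, an independence statement holds iff it holds in every component.

**Proof of Theorem 5.** Put $u=n-1-s$ and name the features $X_1,\dots,X_u,Z_1,\dots,Z_s$. The distribution $p_0$ has two kinds of components.

- For each pair of variables other than the pairs $\{Y,X_i\}$, there is a *link*: two dependent bits with a strictly positive law, one for each variable.
- For each $i\in[u]$ and $R\subseteq[s]$, take independent copies $(X',Y',\mathbf Z')$ and $(X'',Y'',\mathbf Z'')$ of Example 1, with $m=s$ and witness $R$. Assign $(Z'_k,Z''_k)$ to $Z_k$, $X'$ to $X_i$, and $Y''$ to $Y$. Discard the rest.

Define $p_{i,R}$ by assigning $Y'$ instead of $Y''$ in component $(i,R)$. For $k\in[s]$, define $p_k$ by replacing the link of $\{Y,Z_k\}$, and all components of the second kind, by independent fair bits. All these distributions are strictly positive on the same state space.

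A linked pair is dependent given every set. In $p_0$, every statement $Y\perp X_i\mid\mathbf C$ holds, since in each component one of the two variables is absent or they come from independent copies. The relevant features of $p_0$ are therefore exactly $Z_1,\dots,Z_s$.

The tests that distinguish $p_{i,R}$ from $p_0$ are those of the form $Y\perp X_i\mid\mathbf C$ with $\mathbf C\cap\mathbf Z=\mathbf Z_R$. The tests that distinguish $p_k$ from $p_0$ are those on the pair $\{Y,Z_k\}$. These families are disjoint. Also, $X_i$ is relevant in $p_{i,R}$, and $Z_k$ is irrelevant in $p_k$.

We check Composition. In $p_0$ and $p_k$, pairwise statements do not depend on the conditioning set, so it follows from (2). In $p_{i,R}$, a true statement with nonempty sides has one side equal to $\{Y\}$ and the other inside $\{X_1,\dots,X_u\}$. For disjoint nonempty $\mathbf B,\mathbf D$, the premises of Composition thus force $\mathbf A=\{Y\}$. The truth of $Y\perp X_j\mid\mathbf C$ depends only on $j$ and $\mathbf C\cap\mathbf Z$, so (2) gives the conclusion.

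Lemma 4 with $M=u2^s+s$ proves the first claim.

For the second, take $u=1$ and compare $p_{1,R}$ with $p_0$. Sets omitting $Y$ have the same law. Sets omitting $X_1$ have the same entropy, as one sees by exchanging the two copies. By (1), the entropy of $\{X_1,Y\}\cup\mathbf Z_S$ then changes only for $S=R$. Lemma 4 applies to these $2^{n-2}$ alternatives with entropy queries allowed. □

**Proof of Theorem 6.** Put $m=n-2$. We use additive secret sharing over $\mathbb F_2$, as in [1]. Take bits $a_0,\dots,a_{m+1}$ and bits $\zeta_{k,T}$ for $k\in T\subseteq[m]$, uniformly distributed subject to

$$\sum_{k\in T}\zeta_{k,T}=\lambda_T(a)\qquad\text{for all }T\subseteq[m].$$

For $T=\emptyset$, this reads $\lambda_\emptyset(a)=0$. The variable $X$ holds the $a_j$ with $j$ odd, $Y$ holds those with $j$ even, and $Z_k$ holds all $\zeta_{k,T}$.

In the *plain* component, $\lambda_T=a_{|T|}$ for all $T$. In the component *modified at $R$*, with $r=|R|$, the single form $\lambda_R$ is replaced by $a_r+a_{r+1}$. Let $p_0$ consist of two plain components and a shared fair bit for each pair $\{Z_k,Z_l\}$. Obtain $p_R$ by modifying the first plain component at $R$. Write $U$ for the holder of $a_r$.

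*Entropies.* In one component, $a$ is uniform on the hyperplane $\lambda_\emptyset=0$. Given $a$, the blocks $(\zeta_{k,T})_{k\in T}$ are independent and uniform with prescribed sums. Observing $\mathbf Z_S$ is therefore equivalent to observing $\lambda_T(a)$ for $T\subseteq S$, together with $\nu_S$ fair bits independent of $a$. The number $\nu_S$ does not depend on the forms.

Let $L_S$ be the span of the $\lambda_T$ with $T\subseteq S$. For $\mathbf A\subseteq\{X,Y\}$, let $L^{\mathbf A}$ be the span of the $a_j$ held by $\mathbf A$. Since $\lambda_\emptyset\in L_S$,

$$H(\mathbf A\cup\mathbf Z_S)=\nu_S+\dim(L_S+L^{\mathbf A})-1.$$

In the plain component, $L_S=\langle a_0,\dots,a_{|S|}\rangle$. The modification does not affect $L_S$ if $S\not\supseteq R$. It does not affect it if $S\supsetneq R$ either, because $L_S$ then contains $a_{r+1}$. For $S=R$, it replaces the generator $a_r$ by $a_r+a_{r+1}$. This raises $\dim(L_R+L^{\mathbf A})$ by one for $\mathbf A=\{U\}$ and leaves it unchanged for the other three choices of $\mathbf A$.

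Hence *the only entropy that differs between $p_0$ and $p_R$ is $H(U,\mathbf Z_R)$, which increases by one bit.* In the plain component, $H(\mathbf A\mid\mathbf Z_S)$ counts the $a_j$ held by $\mathbf A$ with $j>|S|$. Writing $\mathbf C\cap\mathbf Z=\mathbf Z_S$ and taking distinct $k,l\notin S$, we obtain the following facts about $p_R$.

- **(a)** $Z_k\not\perp Z_l\mid\mathbf C$, because of the shared bit.
- **(b)** The holder of $a_{|S|+1}$, if outside $\mathbf C$, depends on $Z_k$ given $\mathbf C$, because of the unmodified component.
- **(c)** The other member of $\{X,Y\}$ is independent of $Z_k$ given $\mathbf Z_S$ whenever $R\notin\{S,S\cup\{k\}\}$.
- **(d)** $I(X;Y\mid\mathbf Z_S)$ equals $1$ if $S=R$, and $0$ otherwise.
- **(e)** $U\not\perp Z_k\mid\mathbf Z_R$ for every $k\notin R$.

Facts (a)–(d) also hold for $p_0$, with no exceptional set $R$.

*Weak Transitivity.* Assume its premises with $\mathbf A,\mathbf B$ nonempty. By (a) and symmetry, we may take $\mathbf A\subseteq\{X,Y\}$.

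First let $V=Z_k$. If $\mathbf B$ contained some $Z_l$, a member of $\mathbf A$ would hold $a_{|S|+1}$ or $a_{|S|+2}$, and (b) would contradict one premise. So the two sides are $\{X\}$ and $\{Y\}$. By (d), neither $S$ nor $S\cup\{k\}$ is exceptional, and (c) gives the conclusion.

Now let $V\in\{X,Y\}$. Then $\mathbf A$ consists of the other variable, $\mathbf C=\mathbf Z_S$, and $\mathbf B$ contains some $Z_l$. If $S=R$, facts (b) and (e) make both $X$ and $Y$ depend on $Z_l$, contradicting the first premise. Otherwise, (d) gives $\mathbf A\perp V\mid\mathbf C$.

*Queries.* An entropy query distinguishes at most one $p_R$ from $p_0$. Every dependence of $p_0$ persists in $p_R$, through the unmodified components. By (1), an independence $A\perp B\mid\mathbf C$ can be lost only if $\{U\}\cup\mathbf Z_R$ equals $\mathbf C\cup\{A\}$ or $\mathbf C\cup\{B\}$.

For the pair $\{X,Y\}$, this forces $R=S$. For a pair $\{A,Z_k\}$ with $A\in\{X,Y\}$, it forces $R=S$ when $\mathbf C=\mathbf Z_S$, and $R=S\cup\{k\}$ otherwise. So each test also distinguishes at most one $p_R$. By (d), Lemma 4 applies with $M=2^m$. □

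**Proof of Corollary 7.** The first row follows from Theorems 2 and 5, and the second from Theorems 2 and 6. The third follows from Lemma 1 and the results of [5] stated in Section 2.1. □

**Proof of Theorem 8.** Let $W$ take values $0,1,2$, and put $c=2^{-m-2}/3$. Take $f$ as in Lemma 3. For functions $q,b,g$ of $\mathbf z$, where $q$ has average $1$, define

$$\begin{aligned}
p(x,y,\mathbf z,0)&=c\,(1+xf+yg),\\
p(x,y,\mathbf z,1)&=c\,\bigl(q+y(b-g)\bigr),\\
p(x,y,\mathbf z,2)&=c\,(q-yb).
\end{aligned}$$

Let $\Omega$ be the set of such pairs $(q,b)$ with $|b|<q$. It is convex and open in an affine space. For $(q,b)\in\Omega$ and small $g$, the distribution is strictly positive.

Summing over $w$ gives $c(1+2q+xf)$. Hence $Y\perp\{X\}\cup\mathbf Z$, and the marginal without $W$ does not depend on $(b,g)$. Neither does the marginal without $Y$. Given $W=1$ or $W=2$, the variable $X$ is independent of the rest. Lemma 3 therefore gives

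$$I(X;Y\mid W,\mathbf Z_S)=\tfrac13J_S(\gamma_S).\tag{3}$$

Put $\Phi_S=H(Y\mid W,\mathbf Z_S)$. For fixed $q$, the only entropies that can vary are

$$\begin{aligned}
H(Y,W,\mathbf Z_S)&=H(W,\mathbf Z_S)+\Phi_S,\\
H(X,Y,W,\mathbf Z_S)&=H(X,W,\mathbf Z_S)+\Phi_S-\tfrac13J_S(\gamma_S).
\end{aligned}\tag{4}$$

We will adjust $b$ so as to cancel the effect of $g$ on every $\Phi_S$.

*Choice of a base point.* Set $g=0$. We claim that some $(q,b)\in\Omega$ has both of the following properties.

- **(A)** The $2^m\times2^m$ Jacobian of $(\Phi_S)_S$ with respect to $b$ is invertible.
- **(B)** Every pair not containing $Y$ is dependent given every set. So is the pair $\{Y,W\}$. Each pair $\{Y,Z_k\}$ is dependent given every set containing $W$.

These ask that finitely many real-analytic functions on the connected set $\Omega$ be nonzero, namely one determinant and some conditional mutual informations. It suffices to show that none of them vanishes identically.

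For (A), take $q=1$ and write $b=\sum_T\beta_T\chi_T$, where $\chi_T=\prod_{k\in T}z_k$. Put $b_S=\sum_{T\subseteq S}\beta_T\chi_T$. If $h(t)$ is the entropy of a $\pm1$ variable with mean $t$, then $\Phi_S=\frac13+\frac23\mathbb E\,h(b_S)$, with $\mathbf z$ uniform. The derivative $\partial\Phi_S/\partial\beta_T$ is zero unless $T\subseteq S$, so the Jacobian is triangular. When all $\beta_T$ equal $\tau$, its diagonal entries are

$$-\frac{2}{3\ln2}\,\mathbb E\bigl[\operatorname{artanh}(b_S)\chi_S\bigr]=-\frac{2\tau}{3\ln2}+O(\tau^3).$$

They are nonzero for small $\tau>0$.

For (B), first take $q=1$ and $b=0$. Then $Y$ is independent of the rest, whose law is proportional to $1+xf(\mathbf z)\mathbf 1_{w=0}$. Fix the conditioning variables at $z_j=1$, $x=1$ and $w=0$, as applicable.

- For $\{X,Z_k\}$, the conditional mean of $X$ is positive at $z_k=1$ and zero at $z_k=-1$. For $\{X,W\}$, it is positive at $w=0$ and zero otherwise.
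- For $\{Z_k,Z_l\}$ or $\{Z_k,W\}$ with $X$ in the conditioning set, the conditional table is positive and constant except in one entry. It therefore has rank two.

The remaining cases use other points of $\Omega$.

- For $\{Z_k,Z_l\}$ with $X$ outside the conditioning set, take $b=0$ and $q=1+z_kz_l/2$. The two variables are conditionally correlated, where we fix $w=1$ if $W$ is conditioned on.
- For $\{Z_k,W\}$ with $X$ outside the conditioning set, take $b=0$ and $q=1+z_k/2$. The conditional mean of $Z_k$ is $0$ at $w=0$ and $1/2$ at $w=1$.
- For $\{Y,W\}$, take $q=1$ and $b=1/2$. Whatever the other values, the conditional mean of $Y$ is $0$ at $w=0$ and $1/2$ at $w=1$.
- For $\{Y,Z_k\}$ given a set containing $W$, take $q=1$ and $b=z_k/2$. At $w=1$, the conditional mean of $Y$ is $z_k/2$.

This proves the claim. Fix a point $(q,b^*)$ satisfying (A) and (B).

*Perturbation.* By (A) and the implicit function theorem, there is a continuous map $g\mapsto b(g)$ near $0$, with $b(0)=b^*$, along which every $\Phi_S$ is constant. On a smaller neighbourhood, strict positivity and (B) persist.

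By Lemma 3, this neighbourhood contains every $g$ with all $\gamma_S\in[0,\rho]$, for some $\rho>0$. Put $\eta=\min_SJ_S(\rho)/3>0$. Given $\varepsilon$, the intermediate value theorem provides $\gamma_S\in[0,\rho]$ with $J_S(\gamma_S)=3\varepsilon_S$. Let $p_\varepsilon$ be the resulting distribution.

Statements 1 and 2 follow from (3), (4) and $Y\perp\{X\}\cup\mathbf Z$. That independence and (B) decide all tests on pairs other than $\{X,Y\}$, which gives statement 3.

For Composition, (B) shows that a true statement with nonempty sides has one side equal to $\{Y\}$. With $\mathbf B,\mathbf D$ disjoint and nonempty, the premises force $\mathbf A=\{Y\}$ and $W\notin\mathbf B\cup\mathbf D$. If $W\in\mathbf C$, both $\mathbf B$ and $\mathbf D$ would equal $\{X\}$, which is impossible. Otherwise the conclusion follows from $Y\perp\{X\}\cup\mathbf Z$.

Finally, apply Lemma 4 to $\varepsilon=0$ and the $2^m$ vectors with one entry equal to $\eta$ and the others zero. □

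**Proof of Theorem 9.** A witness can be checked by computing a rational Schur complement, so the problem is in NP.

For hardness, we encode satisfiability as a path problem with forbidden pairs, an idea from [4]. Take a 3-CNF formula with literal occurrences numbered $1,\dots,m$. After eliminating pure literals, we may assume that the formula is nonempty and that each Boolean variable occurs with both signs. Build a multigraph between terminals $x_0$ and $y_0$ by placing the following blocks in series.

- For each clause, take parallel edges $e_k^+$, one for each of its occurrences $k$.
- For each Boolean variable, take two parallel paths. One has an edge $e_k^-$ for each positive occurrence, and the other has an edge $e_k^-$ for each negative occurrence.

Given $S\subseteq[m]$, call $e_k^+$ *open* if $k\in S$, and $e_k^-$ *open* if $k\notin S$. An open path joins the terminals iff $S$ meets every clause and contains no two opposite occurrences. Such an $S$ exists iff the formula is satisfiable.

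Orient the edges arbitrarily. Give each node $v$ a real coordinate $h_v$ and each edge $e$ a real coordinate $t_e$. Let their density be proportional to $e^{-Q/2}$, where

$$Q=\sum_vh_v^2+\sum_{e=uv\text{ of type }+}(t_e-h_u+h_v)^2+\sum_{e=uv\text{ of type }-}\bigl[(t_e-h_u)^2+(t_e-h_v)^2\bigr].$$

This form has integer coefficients and is positive definite. Put $X=h_{x_0}$, $Y=h_{y_0}$ and $Z_k=(t_{e_k^+},t_{e_k^-})$, and marginalize the other coordinates. The covariance matrix is rational, positive definite and computable in polynomial time.

To find the law of $h$ given $\mathbf Z_S$, fix the observed $t_e$ and integrate out the others. Each $t_e$ occurs only in the term of its own edge. An edge $uv$ contributes the following quadratic terms in $h$.

| Edge | $k\in S$ | $k\notin S$ |
|---|---|---|
| $e_k^+$ | $(h_u-h_v)^2$ | $0$ |
| $e_k^-$ | $h_u^2+h_v^2$ | $\frac12(h_u-h_v)^2$ |

The conditional precision matrix is therefore $\Delta-N$, where $\Delta$ is positive diagonal, $N$ is nonnegative, and $N_{uv}>0$ iff an open edge joins $u$ and $v$. Because of the term $\sum_vh_v^2$, all row sums of $\Delta^{-1}N$ are below $1$. Hence

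$$(\Delta-N)^{-1}=\sum_{j\ge0}(\Delta^{-1}N)^j\Delta^{-1}.$$

All terms are nonnegative, so the $(x_0,y_0)$ entry is nonzero iff an open path joins the terminals. Thus $X$ is relevant iff the formula is satisfiable.

Here $n=m+2$ is linear in the number of clauses. Under the Exponential Time Hypothesis, 3-SAT has no algorithm subexponential in that number [7]. This gives the second claim.

For the third, replace $X$ by $(m+1)^{\lceil1/\delta\rceil}$ features $X_i=h_{x_0}+\xi_i$, with independent standard Gaussian noises $\xi_i$. Now $m+1\le n^\delta$. If the formula is satisfiable, every $X_i$ is relevant, giving at least $n-n^\delta$ relevant features. Otherwise the $X_i$ are jointly independent of $Y$ given each $\mathbf Z_S$. By Weak Union and Decomposition none of them is relevant, so at most $m$ features are. □

**Proof of Corollary 10.** A Horn rule that holds in several independence models holds in their intersection. It suffices to express each model in the proof of Theorem 5 as an intersection of models of regular scalar Gaussians.

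Take the Gaussian with independent coordinates and, for each linked pair, a Gaussian in which only that pair is correlated. Their common pairwise statements are those of $p_0$, or those of $p_k$ when its link is omitted.

For $p_{i,R}$, add one more Gaussian. If $s=0$, correlate only $X_i$ and $Y$. Otherwise, apply the preceding construction to a single path from $X_i$ to $Y$, with edges $e_k^+$ for $k\in R$ and $e_k^-$ for $k\in[s]\setminus R$. Let $Z_k$ be the coordinate of edge $k$, and let the other $X_j$ be independent noise. Then $X_i\not\perp Y\mid\mathbf C$ iff $\mathbf C\cap\mathbf Z=\mathbf Z_R$.

In each case, the intersection has exactly the required pairwise statements. By (2), it is the required independence model. □
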